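\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools,enumitem,xspace}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\BST}{\ensuremath{\mathbb{BST}}\xspace}
\newcommand{\BSTp}{\ensuremath{\mathbb{BST}^{+}}\xspace}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Vars}[1]{\mathit{Vars}(#1)}
\newcommand{\Disj}[1]{\mathsf{Disj}(#1)}
\newcommand{\rk}{\operatorname{\mathsf{rk}}}
\newcommand{\Perm}{\mathsf{Perm}}
\newcommand{\Sel}{\mathsf{Sel}}
\newcommand{\Sep}{\mathsf{Sep}}
\newcommand{\Ord}{\mathsf{Ord}}
\newcommand{\Crit}{\mathsf{Crit}}
\newcommand{\Guard}{\mathsf{Guard}}
\newcommand{\symm}{\mathbin{\triangle}}
\newcommand{\XI}{\Xi^{\psi}_{\varphi}}

\title{An $\Oh(n\log n)$ reduction of constraints over nested sets to Boolean formulae}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle
\pagestyle{plain}

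\begin{abstract}
Cantone, De Domenico, Maugeri, and Omodeo translated conjunctions of literals $u=v\setminus w$, $u\neq v\setminus w$, and $x=\{y\}$, interpreted over well-founded sets, into unquantified Boolean set formulae in quadratic time. We lower the cost to $\Oh(n\log n)$, keeping their notion of expressibility, their cost model, and the simple clausal form of their output. For $m\geq2$ singleton atoms and $q$ negative literals, the formula that replaces the singleton atoms has length $\Oh((m+q)\log m)$. The time bound extends to all of multi-level syllogistic with singleton.

We also prove unconditional lower bounds for translations that stay correct when further constraints are conjoined. If arbitrary Boolean literals over the original variables may be conjoined, as the earlier translation permits, quadratic length is necessary. If only Boolean equations may be conjoined, as ours permits, the bound $(m+q)\log m$ is optimal up to a constant factor, for all $m\geq2$ and $q\geq0$.
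\end{abstract}

\section*{Introduction}

This paper lowers the cost of eliminating the singleton operator from unquantified set-theoretic constraints. Building on their treatment of membership in \cite{CDMO20}, Cantone, De Domenico, Maugeri, and Omodeo proved in \cite{CDMO} that conjunctions of atoms $x=\{y\}$ are $\Oh(n^2)$-expressible from Boolean Set Theory, \BST, into its propositional closure \BSTp. The journal version of that work, published in 2026, also states a quadratic bound, and we know of no better one. We prove that such conjunctions are $\Oh(n\log n)$-expressible, and that this holds even from \BSTp into \BSTp.

Three facts about singletons have to be conveyed to a language that cannot mention membership: singleton formation is well-founded, it is injective, and no set cuts a singleton into two nonempty parts. In \cite{CDMO} each fact is imposed pair by pair. We obtain the first from a single rearrangement of the atoms, and the second from a decision tree. The third is the real obstacle, because imposing it in full does require quadratic length (Theorem~\ref{thm:quadratic}). We therefore let the Boolean stand-in of a singleton be cut. We ask only that linearly many designated sets, if nonempty, stay nonempty when every stand-in is shrunk to one of its points.

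The resulting translation never looks at the positive Boolean literals of its input. Among translations with this property its length is optimal, up to a constant factor, as a function of the numbers of singleton atoms and of negative literals (Theorem~\ref{thm:equations}). We claim no lower bound for translations that are required only to preserve satisfiability.

\begin{center}------------\end{center}

Section~\ref{sec:bst} recalls the two Boolean languages and the notions of expressibility. Section~\ref{sec:gadgets} gives short Boolean formulae for rearrangement, selection, and pairwise distinctness. In Section~\ref{sec:main} we assemble the translation, prove the main result (Theorem~\ref{thm:main}), and extend it to multi-level syllogistic and to cardinality constraints. The lower bounds are in Section~\ref{sec:lower}; a counting argument needed there is deferred to Appendix~\ref{app:tilings}. Section~\ref{sec:related} discusses the origin of the tools and what remains open.

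\section{The theories \BST and \BSTp}\label{sec:bst}

An \emph{equation} is an atom $u=v\setminus w$, where $u,v,w$ are set variables; its negation is a \emph{negative literal}. As in \cite{CDMO}, \BST consists of the conjunctions of equations and negative literals, and \BSTp of all propositional combinations of equations. We write $\Vars{\varphi}$ for the set of variables of $\varphi$, and $|\varphi|$ for its number of symbols. As there, a variable counts as one symbol and is handled in constant time.\footnote{Writing variable names in binary multiplies the length of the output by $\Oh(\log n)$, both here and in \cite{CDMO}.} Logarithms are to base~$2$, and $[k]\coloneqq\{1,\dots,k\}$.

\subsection{Set assignments}

A \emph{set assignment} $M$ maps finitely many variables to sets of the von Neumann universe, and $M\models\varphi$ has its usual meaning. The \emph{rank} of a set $A$ is the ordinal $\rk A=\sup\{\rk p+1\mid p\in A\}$. We write $h[A]$ for the image of $A$ under a map $h$, and $\symm$ for symmetric difference.

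A \emph{witness against} the equation $u=v\setminus w$ in $M$ is a member of $Mu\symm(Mv\setminus Mw)$. An equation is false exactly when there is a witness against it, and whether $p$ is a witness depends only on which of $Mu,Mv,Mw$ contain $p$. This gives at once two ways of combining assignments.

\begin{lemma}\label{lem:combine}
Let $M,M',M_1,\dots,M_l$ be assignments over the same variables.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Put $(M\oplus M')v\coloneqq(\{0\}\times Mv)\cup(\{1\}\times M'v)$. An equation holds in $M\oplus M'$ if and only if it holds in both $M$ and $M'$.
\item Given sets $p_1,\dots,p_l$, put $Nv\coloneqq\{j\in[l]\mid p_j\in M_jv\}$. An equation fails in $N$ if and only if, for some $j$, the set $p_j$ is a witness against it in $M_j$. \qed
\end{enumerate}
\end{lemma}

\subsection{Two notions of expressibility}

A formula $\Psi(\vec x,\vec z)$ \emph{existentially expresses} a condition on $\vec x$ if the condition is equivalent to $(\exists\vec z)\,\Psi$. The atom $x=\{y\}$ cannot be so expressed in \BSTp \cite{CDMO}, which is the reason for the following weaker notion.

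\begin{definition}[\cite{CDMO}]\label{def:expr}
A collection $\mathcal C$ of formulae is \emph{$\Oh(f)$-expressible} from a theory $\mathcal T_1$ into a theory $\mathcal T_2$ if one can associate with all $\varphi\in\mathcal T_1$ and $\psi\in\mathcal C$ a formula $\XI\in\mathcal T_2$ so that, $\vec z$ being its variables outside $\Vars{\varphi\wedge\psi}$:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\XI$ is computable in time $\Oh(f(|\varphi\wedge\psi|))$;
\item the satisfiability of $\varphi\wedge\XI$ implies that of $\varphi\wedge\psi$;
\item $\models(\varphi\wedge\psi)\longrightarrow(\exists\vec z)\,\XI$.
\end{enumerate}
\end{definition}

We use the abbreviations
\[
\begin{array}{lcl@{\qquad\quad}lcl}
u=\varnothing&\text{ for }&u=u\setminus u, & \Disj{u,v}&\text{ for }&u=u\setminus v,\\
u=v&\text{ for }&u=v\setminus o, & u\subseteq v&\text{ for }&o=u\setminus v.
\end{array}
\]
Here $o$ is a fresh variable, and a formula that uses it tacitly has the conjunct $o=o\setminus o$. Each abbreviation is a single atom, so it can be negated freely.

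With $t$ fresh, $w=u\cap v$ is existentially expressed by $t=u\setminus v\wedge w=u\setminus t$, and $w=u\cup v$ by $t=v\setminus u\wedge t=w\setminus u\wedge u\subseteq w$. Hence a conjunct $w=\tau$, where $\tau$ is a \emph{Boolean term} built with $\cup,\cap,\setminus,\symm$, may stand for $\Oh(|\tau|)$ equations.

We call a formula \emph{simple} if it is a conjunction of literals and of implications $\ell\longrightarrow u=v$ and $\ell\longrightarrow u\subseteq v$, with $\ell$ a literal. All these kinds of conjuncts are allowed in the target formulae of \cite{CDMO}.

\section{Existential expressibility of rearrangement, selection, and distinctness in \BSTp}\label{sec:gadgets}

The first two lemmas transcribe classical switching networks into \BSTp: the permutation network of Bene\v{s} and Waksman \cite{Benes,Waksman}, for an arbitrary number of inputs (cf.\ \cite{BD}), and a generalized connector in the style of \cite{Thompson}. Every use of a formula defined in this section has its own fresh auxiliary variables.

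In the next lemma, the entries of the lists are either all variables or all pairs of variables. An equality between pairs stands for two equalities, and an implication having it as consequent stands for two implications.

\begin{lemma}\label{lem:perm}
For lists $\vec u,\vec v$ of length $k$, one can construct in time $\Oh(1+k\log(k+1))$ a simple formula $\Perm(\vec u;\vec v)$ existentially expressing that, for some permutation $\pi$ of $[k]$, $v_j=u_{\pi(j)}$ holds for all $j\in[k]$.
\end{lemma}
\begin{proof}
Take the empty conjunction for $k=0$, and $v_1=u_1$ for $k=1$. For $k=2$ take the \emph{switch}
\begin{align*}
&(c=\varnothing\longrightarrow v_1=u_1)\wedge(c=\varnothing\longrightarrow v_2=u_2)\\
{}\wedge{}&(c\neq\varnothing\longrightarrow v_1=u_2)\wedge(c\neq\varnothing\longrightarrow v_2=u_1),
\end{align*}
where $c$ is fresh. For $k\geq3$ let $l\coloneqq\lfloor k/2\rfloor$, and introduce fresh lists $\vec u',\vec v'$ of length $k-l$ and $\vec u'',\vec v''$ of length $l$. Conjoin $\Perm(\vec u';\vec v')$, $\Perm(\vec u'';\vec v'')$, the switches
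\[
\Perm(u_{2j-1},u_{2j};\,u'_j,u''_j),\qquad \Perm(v'_j,v''_j;\,v_{2j-1},v_{2j})\qquad(j\in[l]),
\]
and, if $k$ is odd, $u'_{l+1}=u_k$ and $v_k=v'_{l+1}$. In any model, the values of $\vec v$ are a rearrangement of those of $\vec u$.

Conversely, let $\pi$ be given. The edges $\{2j-1,2j\}$ and the edges $\{\pi(2j-1),\pi(2j)\}$, for $j\in[l]$, form two matchings on $[k]$, so their union has a proper $2$-colouring. Each matching covers $l$ vertices of each colour. Thus, if $k$ is odd, the uncovered vertices $k$ and $\pi(k)$ both lie in the larger colour class. Send the $u_i$ with $i$ in a class of size $k-l$ through $\vec u'$, and the others through $\vec u''$. The two entries that enter a switch of the first kind then go to different halves, and the two entries that must leave a switch of the second kind come from different halves. By induction, each half can deliver its entries to the required switches.

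The recursion has $\Oh(\log k)$ levels, each of cost $\Oh(k)$. \qed
\end{proof}

\begin{lemma}\label{lem:sel}
For $m\geq1$ and $r\geq0$, one can construct in time $\Oh((m+r)\log(m+1))$ a simple formula $\Sel(x_1,\dots,x_m;\,g_1,\dots,g_r)$ existentially expressing that each $g_k$ equals some $x_i$.
\end{lemma}
\begin{proof}
For $r=m$, take
\[
\Perm(\vec x;\vec u)\ \wedge\ v_1=u_1\ \wedge\ \bigwedge_{j=2}^{m}(v_j\neq u_j\longrightarrow v_j=v_{j-1})\ \wedge\ \Perm(\vec v;\vec g).
\]
In a model, every $v_j$ equals some $x_i$ by induction on $j$, hence so does every $g_k$. Conversely, suppose that every $g_k$ equals some $x_i$. Let $\vec v$ list the values of $\vec g$ with equal values adjacent. Different maximal runs of $\vec v$ carry the values of different entries of $\vec x$. So some rearrangement $\vec u$ of $\vec x$ agrees with $\vec v$ at the first position of each run, as required.

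For general $r$, split $\vec g$ into $\lceil r/m\rceil$ lists of length $m$, padding the last with repetitions, and conjoin their formulae. \qed
\end{proof}

Distinctness cannot be checked by sorting and comparing neighbours, since \BSTp has no linear order on sets. We describe a decision tree instead, labelling each node with the intersection $I$ and the union $U$ of the sets at the leaves below it. One rearrangement determines the shape of the tree.

Let $m\geq1$, and let $\vec z=(z_1,\dots,z_m)$ and $\vec e=(e_1,\dots,e_{m-1})$ consist of distinct variables. For $k\in[m]$, let both $I_k$ and $U_k$ denote $z_k$. Take fresh variables $I_k,U_k$ for $m<k\leq 2m-1$, and $I'_k,U'_k$ for $k\in[2m-2]$. We define $\Sep(\vec z;\vec e)$ as the conjunction of
\[
\Perm\big((I_k,U_k)_{k\in[2m-2]};\ (I'_k,U'_k)_{k\in[2m-2]}\big)
\]
with the following constraints, for $j\in[m-1]$:
\begin{equation}\label{eq:sep}
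\begin{gathered}
I_{m+j}=I'_{2j-1}\cap I'_{2j},\qquad U_{m+j}=U'_{2j-1}\cup U'_{2j},\qquad I_{m+j}\subseteq U_{m+j},\\
e_j=I'_{2j-1}\setminus U'_{2j},\qquad e_j\neq\varnothing .
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:sep}
\begin{enumerate}[label=\textup{(\alph*)}]
\item Every assignment of pairwise distinct sets to $z_1,\dots,z_m$ extends to a model of $\Sep(\vec z;\vec e)$.
\item If $M\models\Sep(\vec z;\vec e)$ and $i,i'\in[m]$ are distinct, then $\emptyset\neq Me_j\subseteq Mz_i\symm Mz_{i'}$ for some $j\in[m-1]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Both claims are trivial for $m=1$, so let $m\geq2$.

(a) Build a binary tree whose nodes are nonempty subsets of $[m]$, with root $[m]$. At a node $J$ with $|J|\geq2$, choose $p$ belonging to some but not all of the $Mz_i$ with $i\in J$. The left child is $\{i\in J\mid p\in Mz_i\}$, and the right child is the rest of $J$. Give the leaf $\{i\}$ the number $i$, and number the $m-1$ inner nodes $m+1,\dots,2m-1$, with the root last.

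If node $J$ has number $k$, interpret $I_k$ as $\bigcap_{i\in J}Mz_i$ and $U_k$ as $\bigcup_{i\in J}Mz_i$. Let the primed pairs at positions $2j-1$ and $2j$ be those of the left and right child of node $m+j$. This is a rearrangement of the pairs of the non-root nodes. The point chosen at node $m+j$ lies in $MI'_{2j-1}\setminus MU'_{2j}$, so \eqref{eq:sep} holds once $e_j$ is given that value.

(b) Let $\pi$ be a permutation of $[2m-2]$ such that $MI'_k=MI_{\pi(k)}$ and $MU'_k=MU_{\pi(k)}$ for all $k$. Call $\pi(2j-1)$ the left child and $\pi(2j)$ the right child of $m+j$. Then every node in $[2m-2]$ has exactly one parent, $2m-1$ has none, and $1,\dots,m$ have no children. We have $MI_k\subseteq MU_k$ at every node. From a child to its parent, $MI$ can only shrink and $MU$ can only grow.

We first exclude cycles. Put $D_k\coloneqq MU_k\setminus MI_k$. Let $k,k'$ be the left and right child of $m+j$, and pick $p\in Me_j=MI_k\setminus MU_{k'}$. Then $p\notin D_k$ and $p\notin D_{k'}$. On the other hand $p\in MU_k$ and $p\notin MI_{k'}$, whence $p\in D_{m+j}$. So $D$ grows strictly from each child to its parent, and every chain of ancestors ends at $2m-1$.

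The chains starting at $i$ and $i'$ therefore meet for the first time at some node $m+j$, which they reach through different children. Say that the chain of $i$ passes through the left child $k$, and the chain of $i'$ through the right child $k'$. Then $MI_k\subseteq Mz_i$ and $Mz_{i'}\subseteq MU_{k'}$, so $\emptyset\neq Me_j\subseteq Mz_i\setminus Mz_{i'}$. \qed
\end{proof}

\section{$\Oh(n\log n)$-expressibility of conjunctions of singleton atoms}\label{sec:main}

Let $\varphi$ be a \BSTp-formula, and let
\[
\psi\coloneqq\bigwedge_{i=1}^{m}x_i=\{y_i\}\qquad(m\geq1).
\]
The variables $x_i,y_i$ need not be distinct, and they may occur in $\varphi$. Regard $\varphi$ as a conjunction, possibly with a single conjunct, and set aside the conjuncts that are equations. The atoms occurring in the remaining conjuncts are called \emph{critical}; let them be $u_k=v_k\setminus w_k$, for $k\in[q]$, listed with repetitions. When $\varphi$ is in \BST, $q$ is its number of negative literals. Put $r\coloneqq m-1+q$.

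With fresh variables $a_j,b_j,z_j,X_j,e_k,g_k$, we define
\[
\XI\ \coloneqq\ \Ord\ \wedge\ \Sep(z_1,\dots,z_m;\,e_1,\dots,e_{m-1})\ \wedge\ \Crit\ \wedge\ \Guard,
\]
where
\begin{align*}
\Ord\coloneqq{}&\Perm\big((x_i,y_i)_{i\in[m]};\ (a_j,b_j)_{j\in[m]}\big)\ \wedge\ X_{m+1}=\varnothing\\
&\wedge\bigwedge_{j=1}^{m}\big(a_j\neq\varnothing\ \wedge\ X_j=a_j\cup X_{j+1}\ \wedge\ \Disj{b_j,X_j}\big)\\
&\wedge\bigwedge_{j=1}^{m-1}\big(\neg\Disj{a_j,X_{j+1}}\longrightarrow(a_j,b_j)=(a_{j+1},b_{j+1})\big)\\
&\wedge\bigwedge_{j=1}^{m}\big(\Disj{a_j,X_{j+1}}\longrightarrow z_j=b_j\big),\\[1ex]
\Crit\coloneqq{}&\bigwedge_{k=1}^{q}e_{m-1+k}=u_k\symm(v_k\setminus w_k),\\[1ex]
\Guard\coloneqq{}&\Sel(x_1,\dots,x_m;\,g_1,\dots,g_r)\ \wedge\ \bigwedge_{k=1}^{r}\big(\neg\Disj{e_k,X_1}\longrightarrow g_k\subseteq e_k\big).
\end{align*}

The formula $\Ord$ lists the singleton atoms in an order compatible with membership, with repeated values adjacent. The variable $z_j$ copies $b_j$ at the last occurrence of each value, and $\Ord$ leaves it free elsewhere. The $e_k$ are the designated sets mentioned in the Introduction. By $\Guard$, each of them either avoids all the $x_i$ or includes one of them entirely.

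\begin{lemma}\label{lem:size}
The formula $\XI$ is simple and has length $\Oh((m+q)\log(m+1))$. It can be computed in time $\Oh(|\varphi|+(m+q)\log(m+1))$.
\end{lemma}

This lemma is proved in Section~\ref{sec:algorithm}. Conditions (b) and (c) of Definition~\ref{def:expr} are verified in Sections~\ref{sec:sound} and~\ref{sec:complete}.

\subsection*{Translation examples}

\begin{example}
Let $\psi$ be $x=\{y\}$, and let $\varphi$ be
\[
u\subseteq x\ \wedge\ v\subseteq x\ \wedge\ \Disj{u,v}\ \wedge\ u\neq\varnothing\ \wedge\ v\neq\varnothing .
\]
Here $\Ord$ yields $X_1=x\neq\varnothing$, and $\Crit$ yields $e_1=u$ and $e_2=v$. Both sets meet $X_1$, so $\Guard$ forces $x\subseteq u$ and $x\subseteq v$. Hence $\varphi\wedge\XI$ is unsatisfiable, like $\varphi\wedge\psi$.
\end{example}

\begin{example}
Let $m=4$, and let $\varphi$ say that $x_1,x_2,x_3$ are pairwise disjoint and that $y_1,y_2,y_3\subseteq x_4$. There are no negative literals, yet $\varphi\wedge\psi$ is unsatisfiable, since a singleton has only two subsets. In a model of $\varphi\wedge\XI$, any two of the $x_i$ would be equal or disjoint, and each of $y_1\symm y_2$, $y_1\symm y_3$, $y_2\symm y_3$ would include a nonempty $e_k$ (see Lemma~\ref{lem:structure}). By $\Guard$, all three would then equal the nonempty set $x_4$. This is impossible, because each is the symmetric difference of the other two.
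\end{example}

\subsection{From a model of $\varphi\wedge\XI$ to a model of $\varphi\wedge\psi$}\label{sec:sound}

Fix a model $M$ of $\XI$, defined on the variables of $\varphi\wedge\XI$ and possibly on others. Put
\[
T\coloneqq\{t\in[m]\mid Ma_t\cap MX_{t+1}=\emptyset\}.
\]

\begin{lemma}\label{lem:structure}
\begin{enumerate}[label=\textup{(\alph*)}]
\item For each $i\in[m]$ there is a $t\in T$ with $Mx_i=Ma_t$ and $My_i=Mb_t$.
\item The sets $Ma_t$, for $t\in T$, are nonempty and pairwise disjoint, and their union is $MX_1$.
\item If $t,t'\in T$ and $t\leq t'$, then $Mb_t\cap Ma_{t'}=\emptyset$.
\item If $t,t'\in T$ are distinct, then $Mb_t\symm Mb_{t'}$ includes a nonempty set $Me_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
By $\Ord$ we have $MX_j=\bigcup_{l\geq j}Ma_l$ and $m\in T$. For $j\notin T$, the pair $(Ma_j,Mb_j)$ equals the next one. So every pair $(Ma_j,Mb_j)$ equals $(Ma_t,Mb_t)$ for the least $t\in T$ with $t\geq j$. With Lemma~\ref{lem:perm}, this gives (a) and the claim about the union in (b). The $Ma_t$ are nonempty by $\Ord$, and for $t<t'$ in $T$ the set $Ma_{t'}\subseteq MX_{t+1}$ is disjoint from $Ma_t$. Claim (c) follows from $\Disj{b_t,X_t}$. Finally $Mz_t=Mb_t$ for $t\in T$, so (d) follows from Lemma~\ref{lem:sep}(b). \qed
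\end{proof}

We now shrink each $Ma_t$ to one point. Let $R$ be the union of all values of $M$. Choose $p_t\in Ma_t$ for each $t\in T$, and put
\[
F\coloneqq R\setminus MX_1,\qquad K\coloneqq F\cup\{p_t\mid t\in T\},\qquad K_t\coloneqq F\cup\{p_{t'}\mid t'\in T,\ t'<t\}.
\]
By Lemma~\ref{lem:structure}(b,c), the $p_t$ are distinct, they lie outside $F$, and
\begin{equation}\label{eq:trace}
Ma_t\cap K=\{p_t\},\qquad Mb_t\cap K\subseteq K_t\qquad(t\in T).
\end{equation}

\begin{lemma}\label{lem:survive}
Every nonempty $Me_k$ meets $K$. Consequently the sets $Mb_t\cap K$, for $t\in T$, are pairwise distinct.
\end{lemma}
\begin{proof}
If $Me_k$ is disjoint from $MX_1$, it is included in $F$. Otherwise, by $\Guard$ and Lemma~\ref{lem:sel}, it includes some $Mx_i$, and so it contains some $p_t$ by Lemma~\ref{lem:structure}(a). The second claim follows from Lemma~\ref{lem:structure}(d). \qed
\end{proof}

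Next we rename the surviving points, so that $p_t$ becomes the set denoted by $b_t$. Fix an ordinal $\lambda\geq m$ greater than the rank of every member of $R$. Define $h$ on $K$ by
\[
h(p)\coloneqq\{p,\lambda\}\quad(p\in F),\qquad\qquad h(p_t)\coloneqq h[Mb_t\cap K]\quad(t\in T).
\]
By \eqref{eq:trace}, the second clause is a legitimate recursion on $t$.

\begin{lemma}\label{lem:injective}
The map $h$ is injective.
\end{lemma}
\begin{proof}
It is injective on $F$, where all its values have rank $\lambda+1$.

We show by induction on $t\in T$ that $\rk h(p_t)<t$ or $\rk h(p_t)>\lambda+1$. If some member of $h(p_t)$ has rank at least $\lambda+1$, the second alternative holds. Otherwise every member is some $h(p_{t'})$ with $\rk h(p_{t'})<t'\leq t-1$, and the first alternative holds. Since $t\leq m\leq\lambda$, it follows that $h(p_t)\notin h[F]$.

Now suppose that $h$ is injective on $K_t$, and let $t'<t$ be in $T$. By \eqref{eq:trace} and Lemma~\ref{lem:survive}, $Mb_{t'}\cap K$ and $Mb_t\cap K$ are distinct subsets of $K_t$. Their images $h(p_{t'})$ and $h(p_t)$ are therefore distinct. So $h$ is injective on $K_t\cup\{p_t\}$, and the claim follows by induction. \qed
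\end{proof}

For every variable $v$ on which $M$ is defined, put
\begin{equation}\label{eq:star}
M^*v\coloneqq h[Mv\cap K].
\end{equation}

\begin{lemma}\label{lem:lift}
\begin{enumerate}[label=\textup{(\alph*)}]
\item $M^*\models\psi$.
\item Every equation true in $M$ is true in $M^*$.
\item Every critical atom has the same truth value in $M$ and in $M^*$.
\item $My_i=My_j$ if and only if $M^*y_i=M^*y_j$, for all $i,j\in[m]$.
\end{enumerate}
In particular, if $M\models\varphi$, then $M^*\models\varphi\wedge\psi$.
\end{lemma}
\begin{proof}
Given $i$, take $t$ as in Lemma~\ref{lem:structure}(a). Then $M^*y_i=h(p_t)$ by the definition of $h$, and $M^*x_i=\{h(p_t)\}$ by \eqref{eq:trace}. This proves (a).

As $h$ is injective, the map $A\mapsto h[A\cap K]$ commutes with $\setminus$, $\cap$, $\cup$, and $\symm$. This proves (b). If the $k$th critical atom is false in $M$, then $Me_{m-1+k}\neq\emptyset$. By Lemma~\ref{lem:survive},
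\[
M^*u_k\symm(M^*v_k\setminus M^*w_k)=h[Me_{m-1+k}\cap K]\neq\emptyset,
\]
so the atom is false in $M^*$. Together with (b), this proves (c).

In (d), one direction is clear from \eqref{eq:star}. If $My_i\neq My_j$, then $i$ and $j$ correspond to distinct $t,t'\in T$, and $M^*y_i=h(p_t)\neq h(p_{t'})=M^*y_j$.

Finally, each conjunct of $\varphi$ is an equation or a propositional combination of critical atoms, so the last claim follows from (a)--(c). \qed
\end{proof}

\subsection{Extending a model of $\psi$ to a model of $\XI$}\label{sec:complete}

\begin{lemma}\label{lem:extend}
Every model $M$ of $\psi$ over $\Vars{\varphi\wedge\psi}$ extends to a model of $\XI$. If the values of $M$ are finite sets, the new values can be taken finite.
\end{lemma}
\begin{proof}
List the pairs $(Mx_i,My_i)$ by nondecreasing rank of $My_i$, with equal pairs adjacent, and assign them in this order to the $(a_j,b_j)$. Thus $Ma_j=\{Mb_j\}\neq\emptyset$. Put $MX_j\coloneqq\{Mb_l\mid j\leq l\leq m\}$ for $j\in[m+1]$. The members of $Mb_j$ have rank less than $\rk Mb_j$, and those of $MX_j$ have at least that rank, so $\Disj{b_j,X_j}$ holds.

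If $Ma_j$ meets $MX_{j+1}$, then the $j$th pair occurs again later, hence at position $j+1$. The other positions $j$ are last occurrences, so their sets $Mb_j$ are pairwise distinct. Put $Mz_j\coloneqq Mb_j$ at those positions, and give the remaining $z_j$ finite values in such a way that $Mz_1,\dots,Mz_m$ are pairwise distinct. By Lemmas~\ref{lem:perm} and~\ref{lem:sep}(a), $M$ now extends to a model of $\Ord\wedge\Sep$. The conjuncts of $\Crit$ merely define further variables.

If $Me_k$ meets $MX_1$, it contains some $My_i$, and we put $Mg_k\coloneqq Mx_i\subseteq Me_k$. Otherwise we put $Mg_k\coloneqq Mx_1$. By Lemma~\ref{lem:sel}, $M$ extends to a model of $\Guard$ as well.

The control variable of each switch can be given the value $\emptyset$ or $\{\emptyset\}$. Every other new value is a Boolean combination of the old values and the $Mz_j$. This proves the claim on finiteness. \qed
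\end{proof}

Lemmas~\ref{lem:size}, \ref{lem:lift}, and~\ref{lem:extend} give conditions (a), (b), and (c) of Definition~\ref{def:expr}, respectively. Since $m+q\leq|\varphi\wedge\psi|$, we obtain our main result.

\begin{theorem}\label{thm:main}
Conjunctions of atoms $x=\{y\}$ are $\Oh(n\log n)$-expressible from \BSTp, and hence from \BST, into \BSTp. For $m\geq1$ singleton atoms and $q$ critical atoms, $\XI$ is a simple formula of length $\Oh((m+q)\log(m+1))$. \qed
\end{theorem}

\subsection{The translation algorithm and its cost}\label{sec:algorithm}

To prove Lemma~\ref{lem:size}, generate $\XI$ as follows, drawing fresh variables from a counter.
\begin{enumerate}
\item Scan $\varphi\wedge\psi$, listing the pairs $(x_i,y_i)$ and the critical atoms.
\item Output $o=o\setminus o$ and $\Ord$.
\item Output $\Sep(z_1,\dots,z_m;\,e_1,\dots,e_{m-1})$.
\item Output $\Crit$ and $\Guard$.
\end{enumerate}
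Step 1 takes time $\Oh(|\varphi|+m)$, since repetitions need not be detected. Steps 2 and 3 each call Lemma~\ref{lem:perm} once, on fewer than $2m$ pairs, and add $\Oh(m)$ conjuncts of bounded length. Step 4 calls Lemma~\ref{lem:sel} once, with $r=m-1+q$, and adds $\Oh(r)$ conjuncts of bounded length. Steps 2--4 thus take time $\Oh((m+q)\log(m+1))$, which also bounds the length of the output. Every conjunct produced has one of the forms allowed in a simple formula. \qed

\subsection{Richer source languages}

\emph{Multi-level syllogistic with singleton}, MLSS \cite{FOS,COP}, consists of the propositional combinations of atoms $\sigma=\tau$, $\sigma\subseteq\tau$, and $\sigma\in\tau$. Its terms are built from variables and $\varnothing$ by $\cup,\cap,\setminus$, and finite enumerations $\{\tau_1,\dots,\tau_k\}$.

\begin{corollary}\label{cor:mlss}
An MLSS-formula of length $n$ can be transformed in time $\Oh(n\log n)$ into an equisatisfiable \BSTp-formula. Its satisfiability can be decided deterministically in time $2^{\Oh(n\log n)}$ and polynomial space.
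\end{corollary}
\begin{proof}
Rewrite $\sigma\in\tau$ as $\{\sigma\}\subseteq\tau$, and enumerations as unions of singletons. Name every non-variable subterm by a fresh variable, and conjoin the defining constraints. This gives in linear time an equisatisfiable formula $\varphi\wedge\psi$. Unless $\psi$ is empty, replace it by $\XI$.

A \BSTp-formula of length $s$ can be decided in time $2^{\Oh(s)}$ and polynomial space, as follows. Run through the truth assignments to its atoms that make it true. By Lemma~\ref{lem:combine}(b), such a truth assignment is realized by sets if and only if, for each false atom, some assignment with values in $\{\emptyset,\{\emptyset\}\}$ falsifies that atom and satisfies all the true ones. This is checked by exhaustive search. \qed
\end{proof}

Reductions involving cardinality are among the aims listed in \cite{CDMO}. Call $\chi$ a \emph{cardinality constraint} if its set variables are free and occur only in expressions $|\tau|$, denoting the cardinality of a Boolean term $\tau$. The quantifier-free formulae of Boolean algebra with Presburger arithmetic \cite{KNR} are of this kind, once $\sigma=\tau$ and $\sigma\subseteq\tau$ are written as $|\sigma\symm\tau|=0$ and $|\sigma\setminus\tau|=0$. Let $\Xi^\psi$ be our formula for empty $\varphi$; its length is $\Oh(m\log(m+1))$.

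\begin{corollary}
For every cardinality constraint $\chi$ not containing the auxiliary variables of $\Xi^\psi$, the formulae $\chi\wedge\psi$ and $\chi\wedge\Xi^\psi\wedge\bigwedge_{i=1}^m|x_i|=1$ are equisatisfiable. The same holds if all set variables range over finite sets.
\end{corollary}
\begin{proof}
One direction is Lemma~\ref{lem:extend}. For the other, if every $Mx_i$ has one element, then $K=R$. So \eqref{eq:star} reads $M^*v=h[Mv]$ with $h$ injective, and every Boolean term keeps its cardinality. \qed
\end{proof}

\section{Lower bounds for stable translations}\label{sec:lower}

Conditions (b) and (c) of Definition~\ref{def:expr} allow a translation to decide its input and return a formula of constant length. A lower bound on length therefore needs a further hypothesis. Ours is that the output stays correct when constraints are added afterwards.

\begin{definition}
Let $\theta=\varphi\wedge\psi$ be as in Section~\ref{sec:main}, and let $V\coloneqq\Vars{\theta}$. A \emph{rendering} of $\theta$ is a \BSTp-formula $\Theta$ such that every model of $\theta$ over $V$ extends to a model of $\Theta$. The variables of $\Theta$ outside $V$ are \emph{private}. The rendering \emph{respects} a formula $\eta$ if the satisfiability of $\Theta\wedge\eta$ implies that of $\theta\wedge\eta$. It is
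\begin{itemize}
\item \emph{literal-stable} if it respects all \BST-conjunctions over $V$;
\item \emph{arrangement-stable} if it respects all conjunctions of conditions $u=v$ and $u\neq v$ with $u,v\in V$;
\item \emph{equation-stable} if it respects all conjunctions of equations that contain no private variable (they may contain new variables).
\end{itemize}
\end{definition}

Consider any map from \BST into \BSTp satisfying Definition~\ref{def:expr}, and apply condition (b) to $\varphi\wedge\eta$. If $\XI$ depends only on $\psi$ and $\Vars{\varphi\wedge\psi}$, we find that $\varphi\wedge\XI$ is a literal-stable rendering. This is the case for the translation in the arXiv version of \cite{CDMO}. If $\XI$ depends only on $\psi$ and the negative literals of $\varphi$, up to the names of its auxiliary variables, we find that $\varphi\wedge\XI$ is equation-stable. Arrangement-stability is what one needs in order to exchange equalities with other decision procedures, as in \cite{NO}.

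\begin{proposition}\label{prop:stable}
The rendering $\varphi\wedge\XI$ of Section~\ref{sec:main} is equation-stable. A rendering that is both equation-stable and arrangement-stable can be computed in time $\Oh(n\log n)$, where $n=|\varphi\wedge\psi|$.
\end{proposition}
\begin{proof}
The first claim follows from Lemma~\ref{lem:lift}. For the second, before translating, add to $\psi$ an atom $\hat v=\{v\}$ with $\hat v$ fresh, for each occurrence of a variable $v$ in $\theta$. Every model of $\theta$ extends to these atoms. By Lemma~\ref{lem:lift}(d), $M$ and $M^*$ now satisfy the same equalities between variables of $V$. \qed
\end{proof}

In the rest of this section, the \emph{size} of a rendering is its number of distinct atoms. Nothing is assumed about its propositional structure or about the time needed to find it. Variables with different names are distinct.

\subsection{Literal-stable and arrangement-stable renderings}

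If two models of $\Theta$ agree on all its atoms, then their sum is a model of $\Theta$, by Lemma~\ref{lem:combine}(a). Both bounds below follow from this by the pigeonhole principle.

\begin{theorem}\label{thm:quadratic}
Every literal-stable rendering of
\[
\theta\coloneqq\bigwedge_{j=1}^{m}w=v_j\setminus v_j\ \wedge\ \bigwedge_{i=1}^{m}x_i=\{y_i\}
\]
has size at least $m^2$.
\end{theorem}
\begin{proof}
For $A\subseteq[m]\times[m]$, define a model of $\theta$ by
\[
M_Ay_i\coloneqq i,\qquad M_Ax_i\coloneqq\{i\},\qquad M_Av_j\coloneqq\{i\mid(i,j)\in A\},\qquad M_Aw\coloneqq\emptyset,
\]
and extend it to a model of the rendering $\Theta$. If the size is less than $m^2$, two of these models, $M_A$ and $M_B$ with $A\neq B$, agree on all atoms of $\Theta$. Take $(i,j)\in A\symm B$. In $M_A\oplus M_B$ the value of $x_i$ has two elements, exactly one of which belongs to the value of $v_j$. So this model of $\Theta$ satisfies $x_i\neq x_i\setminus v_j\ \wedge\ w\neq x_i\setminus v_j$. No model of $\theta$ does, which contradicts literal-stability. \qed
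\end{proof}

Thus no translation that sees only $\psi$ and $\Vars{\varphi\wedge\psi}$ can improve on the quadratic bound of \cite{CDMO}.

\begin{theorem}\label{thm:arrangements}
Every arrangement-stable rendering of the conjunction
\[
\theta\coloneqq\ w=x_1\cup\dots\cup x_m\ \wedge\ \bigwedge_{k=1}^{m}x_{m+k}\subseteq w\ \wedge\ \bigwedge_{i=1}^{2m}x_i=\{y_i\},
\]
whose length is $\Oh(m)$, has size at least $m\log m$.
\end{theorem}
\begin{proof}
For each $f\colon[m]\to[m]$, the formula $\theta$ has a model $M_f$ with $M_fy_i=i$ and $M_fy_{m+k}=f(k)$ for $i,k\in[m]$. Extend it to a model of the rendering $\Theta$. If the size is less than $m\log m$, there are $f\neq f'$ such that $M_f\oplus M_{f'}\models\Theta$. Choose $k$ with $f(k)\neq f'(k)$. The sum satisfies $\bigwedge_{i=1}^{m}y_{m+k}\neq y_i$, which is inconsistent with $\theta$. \qed
\end{proof}

\subsection{Equation-stable renderings}

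Sums are of no use against equation-stability, since an equation true in a sum is already true in both summands. We shall instead recombine single points of many models, by Lemma~\ref{lem:combine}(b). The hard instances are
\[
\theta_{m,q}\coloneqq\bigwedge_{k=1}^{q}d_k\neq\varnothing\ \wedge\ \bigwedge_{i=1}^{m}x_i=\{y_i\}.
\]

Suppose first that $q=bm$ for an integer $b\geq1$, and let $\Gamma$ be the set of variables $\{x_1,\dots,x_m,d_1,\dots,d_q\}$. A \emph{block} is a subset of $\Gamma$ consisting of one $x_i$ and exactly $b$ of the $d_k$. A \emph{tiling} is a partition of $\Gamma$ into blocks. There are $q!/(b!)^m$ tilings. Two families of blocks \emph{meet} if they have a block in common.

\begin{lemma}\label{lem:count}
Let $m\geq2$ and $q=bm$, and let $\Theta$ be an equation-stable rendering of $\theta_{m,q}$ of size $s$. Then $2^s s^{m-1}\geq q!/(b!)^m$. If $\Theta$ is a \BST-conjunction, then $s^{m-1}\geq q!/(b!)^m$.
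\end{lemma}
\begin{proof}
Let $V\coloneqq\Vars{\theta_{m,q}}$. The \emph{type} of a set $p$ in an assignment $M$ is $\{v\in V\mid p\in Mv\}$. Call the types $\emptyset,\{y_1\},\dots,\{y_m\}$ \emph{neutral}. For a family $\mathcal S$ of blocks, consider the condition that every type which occurs is neutral or in $\mathcal S$. It says that certain Boolean terms are empty, so it is existentially expressed by a conjunction $\eta_{\mathcal S}$ of equations without private variables.

\smallskip
\emph{If $\theta_{m,q}\wedge\eta_{\mathcal S}$ has a model $M$, then $\mathcal S$ includes a tiling.} Indeed, the type $B_i$ of $My_i$ contains $x_i$, so it belongs to $\mathcal S$. For each $k$ there is a $p\in Md_k$. Its type is not neutral, so it is a block and contains some $x_i$. Then $p=My_i$ and $d_k\in B_i$. Thus the $m$ blocks $B_i$ cover $\Gamma$, and since $|\Gamma|=m(b+1)$ they form a tiling.

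\smallskip
Fix distinct sets $c_1,\dots,c_m$ of equal rank. For a tiling $P$, put $M_Py_i\coloneqq\{c_i\}$ and $M_Px_i\coloneqq\{\{c_i\}\}$, and put $M_Pd_k\coloneqq M_Px_i$ when $d_k$ and $x_i$ share a block of $P$. This is a model of $\theta_{m,q}$ in which every type is neutral or in $P$. Extend it to a model of $\Theta$; types are unaffected. Group the tilings into at most $2^s$ classes, according to the truth values that $M_P$ gives to the atoms of $\Theta$. If $\Theta$ is a conjunction of literals, there is only one class. It remains to show that each class $\mathcal F$ has at most $s^{m-1}$ members.

For each atom $\alpha$ of $\Theta$ that is false in the models of the class, let $C_\alpha$ be the set of types of all witnesses against $\alpha$ in the models $M_P$ with $P\in\mathcal F$. Let $\mathcal C$ consist of those $C_\alpha$ that contain no neutral type. These are at most $s$ families of blocks, and every $P\in\mathcal F$ meets all of them.

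Let $\mathcal S$ be any family of blocks that meets all members of $\mathcal C$. For every false atom $\alpha$, we can choose $P_\alpha\in\mathcal F$ and a witness $p_\alpha$ against $\alpha$ in $M_{P_\alpha}$ whose type is neutral or in $\mathcal S$. Apply Lemma~\ref{lem:combine}(b) to these models and witnesses. The resulting assignment $N$ falsifies every false atom. It satisfies every true atom, since no $M_{P_\alpha}$ has a witness against one. Hence $N\models\Theta$. Each nonempty type occurring in $N$ is the type of some $p_\alpha$ in $M_{P_\alpha}$, so $\Theta\wedge\eta_{\mathcal S}$ is satisfiable. By equation-stability and the claim in italics, $\mathcal S$ includes a tiling.

We have shown that every family of blocks meeting all members of $\mathcal C$ includes a tiling. By Proposition~\ref{prop:tilings} in Appendix~\ref{app:tilings}, at most $s^{m-1}$ tilings meet all members of such a collection. So $|\mathcal F|\leq s^{m-1}$. \qed
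\end{proof}

\begin{theorem}\label{thm:equations}
There is a constant $c>0$ such that, for all $m\geq2$ and $q\geq0$, every equation-stable rendering of $\theta_{m,q}$ has size at least $c\,(m+q)\log m$.
\end{theorem}
\begin{proof}
Let $\Theta$ be such a rendering, of size $s\geq1$.

\smallskip\noindent\textbf{Case $q=bm$ with an integer $b\geq16$.} Divide the $d_k$ into $b$ groups of $m$, and match each group bijectively with the $x_i$. This produces $(m!)^b\geq m^{q/2}$ different tilings. With $t\coloneqq b/4\geq4$, Lemma~\ref{lem:count} therefore gives
\[
s+m\log s\geq 2tm\log m .
\]
If $s<tm\log m$, it follows that $s>m^t\geq2^{t-2}m^2\geq tm^2$, a contradiction. Hence
\begin{equation}\label{eq:multiple}
s\geq\tfrac14\,q\log m .
\end{equation}

For the other cases, note that $\Theta$ is also an equation-stable rendering of $\theta_{m',q'}$ whenever $1\leq m'\leq m$ and $q'\leq q$. Indeed, $\theta_{m,q}$ implies $\theta_{m',q'}$, and every model of the latter over its own variables extends to a model of the former.

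\smallskip\noindent\textbf{Case $q\geq16m$.} Applying \eqref{eq:multiple} with $q'=m\lfloor q/m\rfloor\geq q/2$, we get $s\geq\frac18q\log m\geq\frac19(m+q)\log m$.

\smallskip\noindent\textbf{Case $q<16m$.} Let $\mu\coloneqq\lfloor m/17\rfloor$, and assume $\mu\geq2$. Regard $\Theta$ as a rendering of $\theta_{17\mu,0}$, and rename its private variables so that none is a $d_k$. We claim that
\[
\Theta'\coloneqq\Theta\wedge\iota,\qquad\text{where}\quad\iota\coloneqq\bigwedge_{k=1}^{16\mu}x_{\mu+k}\subseteq d_k,
\]
is an equation-stable rendering of $\theta_{\mu,16\mu}$. Given a model $M$ of $\theta_{\mu,16\mu}$, choose $My_{\mu+k}\in Md_k$ and put $Mx_{\mu+k}\coloneqq\{My_{\mu+k}\}$. The result satisfies $\theta_{17\mu,0}\wedge\iota$, so it extends to a model of $\Theta'$. Next, let $\eta$ be a conjunction of equations without private variables of $\Theta'$, and let $\Theta'\wedge\eta$ be satisfiable. Since $\iota$ is a conjunction of equations, $\Theta$ respects $\iota\wedge\eta$. So $\theta_{17\mu,0}\wedge\iota\wedge\eta$ is satisfiable, and this formula implies $\theta_{\mu,16\mu}\wedge\eta$. The claim is proved.

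Now \eqref{eq:multiple} gives $s+16\mu+1\geq4\mu\log\mu$. As $m+q<17m$, this is the required bound for all sufficiently large $m$. Only finitely many pairs $(m,q)$ remain, and for them $s\geq1$ suffices after decreasing $c$. \qed
\end{proof}

By Theorem~\ref{thm:main} and Proposition~\ref{prop:stable}, the bounds of Theorems~\ref{thm:arrangements} and~\ref{thm:equations} are attained up to constant factors. Moreover, the case $m=2$ of Lemma~\ref{lem:count} shows that a short equation-stable translation cannot have \BST itself as its target.

\begin{corollary}
For $b\geq1$, every equation-stable rendering of $\theta_{2,2b}$ that is a \BST-conjunction has size at least $\binom{2b}{b}$. \qed
\end{corollary}

\section{Related work and open issues}\label{sec:related}

The decidability of multi-level syllogistic goes back to \cite{FOS}, and its \textsf{NP}-completeness to \cite{COP}. The problem treated here and Definition~\ref{def:expr} come from \cite{CDMO20,CDMO}. So does the plan of turning a Boolean model into a nested one by inserting singletons in a well-founded order, with ranks preventing collisions. In Section~\ref{sec:sound} this plan is carried out on models in which the stand-ins of singletons may be cut, and only the designated sets are protected.

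Guessing a rearrangement and checking it locally is a standard device in quasi-linear reductions; see \cite{GS,BCGT}. That $m$ distinct sets can be told apart by $m-1$ points is Bondy's theorem \cite{Bondy}; see also \cite{PPR}. Lemma~\ref{lem:sep} turns the decision-tree proof of this fact into a short Boolean formula.

Theorems~\ref{thm:quadratic} and~\ref{thm:arrangements} are fooling-set arguments of the kind used in communication complexity \cite{KN}. The closure under sums on which they rest is a form of convexity, a property studied for multi-level syllogistic in \cite{CDM}. The random parity constraint in Appendix~\ref{app:tilings} is modelled on the odd-cut distribution used in monotone lower bounds for matching; see \cite{CGRSS} and the references there.

\medskip
We leave open whether conjunctions of singleton atoms are $\Oh(n)$-expressible when no stability is required. By Section~\ref{sec:lower}, a linear translation could be neither equation-stable nor arrangement-stable. By the proof of Corollary~\ref{cor:mlss}, it would give a $2^{\Oh(n)}$-time satisfiability test for \BST with singleton atoms. On the other hand, ruling out outputs of linear length for all polynomial-time translations would prove $\mathsf{P}\neq\mathsf{NP}$.

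\appendix
\section{An upper bound on the number of tilings that meet given families}\label{app:tilings}

Blocks and tilings of $\Gamma$ are as defined before Lemma~\ref{lem:count}.

\begin{proposition}\label{prop:tilings}
Let $s\geq1$, and let $\mathcal C$ be a collection of at most $s$ families of blocks. Suppose that every family of blocks that meets all members of $\mathcal C$ includes a tiling. Then at most $s^{m-1}$ tilings meet all members of $\mathcal C$.
\end{proposition}
\begin{proof}
Let $Q$ be a family of fewer than $m$ pairwise disjoint blocks, and let $G\coloneqq\Gamma\setminus\bigcup Q$. We claim that
\begin{equation}\label{eq:small}
\text{some $C\in\mathcal C$ does not meet $Q$ and has at most $s$ blocks included in $G$.}
\end{equation}

Suppose not. Choose $\varepsilon\colon G\to\{-1,1\}$ uniformly among the maps whose values have product $-1$, and write $\varepsilon_A\coloneqq\prod_{v\in A}\varepsilon(v)$ for $A\subseteq G$. If $\emptyset\neq A\subsetneq G$, then flipping one sign in $A$ and one in $G\setminus A$ shows that $\mathbb E\,\varepsilon_A=0$. Since $\varepsilon_G=-1$, we have $\mathbb E\,\varepsilon_A\leq0$ for every nonempty $A\subseteq G$. Put
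\[
\mathcal S\coloneqq Q\cup\{B\mid B\text{ is a block},\ B\subseteq G,\ \varepsilon_B=1\}.
\]
The family $\mathcal S$ never includes a tiling: the blocks of such a tiling that are not in $Q$ would partition $G$, giving $\varepsilon_G=1$.

If $C\in\mathcal C$ meets $Q$, it meets $\mathcal S$. Otherwise, by assumption, $C$ has $L>s$ blocks included in $G$. Let $Z$ be the sum of $\varepsilon_B$ over these blocks. Then
\[
\mathbb E\,Z^2=L+\sum_{B\neq B'}\mathbb E\,\varepsilon_{B\symm B'}\leq L .
\]
If $\mathcal S$ does not meet $C$, then $Z^2=L^2$. By Markov's inequality, this has probability at most $1/L<1/s$. Hence, for some choice of $\varepsilon$, the family $\mathcal S$ meets all members of $\mathcal C$. This contradicts the hypothesis and proves \eqref{eq:small}.

Call a tiling \emph{good} if it meets all members of $\mathcal C$. We show by induction on $l=1,\dots,m$ that a family $Q$ of $m-l$ pairwise disjoint blocks is included in at most $s^{l-1}$ good tilings. For $l=1$ the missing block is determined. For $l>1$, take $C$ as in \eqref{eq:small}. A good tiling that includes $Q$ contains a block $B\in C$. As $B\notin Q$, we have $B\subseteq G$, so there are at most $s$ possibilities for $B$. By the induction hypothesis, each $Q\cup\{B\}$ is included in at most $s^{l-2}$ good tilings. The case $l=m$ is the proposition. \qed
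\end{proof}

\end{document}
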